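\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic and Adversarial Bandits with General Graph Feedback:\\
A Short Proof by Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning with a general feedback graph, the learner may have to play bad arms in order to observe good ones. \citet{kong} gave the first best-of-both-worlds guarantee for this problem: polylogarithmic regret with high probability for stochastic rewards, together with $\tilde O(T^{2/3})$ expected regret for adversarial rewards. We give a short, elementary proof of this guarantee with better rates. Our algorithm runs Hedge on blocks of rounds and lengthens each block by a bet on the leading arm. The bets cannot lose more than their initial capital, so they are harmless against an adversary. Under stochastic rewards the capital grows exponentially, so logarithmically many blocks cover the horizon. With $K$ arms, a dominating set of size $d$ and gap $\Delta$, the stochastic regret is $O(d(\log K\log T+\log(1/\delta))/\Delta^2)$ with probability $1-\delta$, and the expected adversarial regret is $O((d\log(KT/\delta))^{1/3}T^{2/3})$. We also show that no algorithm can remove the factor $\log K$, which the original statement does not display.
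\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Stochastic regret & Holds & Expected adversarial regret\\
\midrule
\citet{kong} & $d^2\log^{3/2}(T/\delta)/\Delta^3$ & w.p.\ $1-\delta$ & $d^{1/3}(KT)^{2/3}\sqrt{\log(T/\delta)}$\\
\citet{ito} & $d\log T\log(KT)/\Delta^2$ & in mean & $(d\log T\log(KT))^{1/3}T^{2/3}$\\
\citet{dann} & $d\log K\log T/\Delta^2$ & in mean & $(d\log K)^{1/3}T^{2/3}$\\
\citet{tsuchiya} & $d\log K\log T/\Delta^2$ & in mean & $(d\log K)^{1/3}T^{2/3}$\\
\citet{lee} & $d\log^2K\log T/\Delta^2$ & in mean & $d^{1/3}T^{2/3}\log K$\\
Theorem~\ref{thm:main} & $d(\log K\log T+\log\frac1\delta)/\Delta^2$ & w.p.\ $1-\delta$ & $(d\log(KT/\delta))^{1/3}T^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Leading terms of the stated best-of-both-worlds bounds, for horizon $T$, $K$ arms, gap $\Delta$ and a dominating set of size $d$. Some of the later works replace $d$ by a weak or fractional domination number.}
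\label{tab}
\end{table}

In online learning, a learner repeatedly chooses one of $K$ arms and tries to earn nearly as much as the best arm. A feedback graph specifies which rewards each choice reveals \citep{mannor}. When the graph lacks self-loops, observations must be bought by playing arms that may be poor. The attainable regret over $T$ rounds is then of order $\log T$ for stochastic rewards \citep{wu} and, in general, $T^{2/3}$ for adversarial rewards \citep{alon}.

A best-of-both-worlds (BoBW) algorithm approaches both rates without being told the type of the environment. The first such result for general graphs is the main theorem of \citet{kong}. Its proof follows two shrinking sets of arms, several families of stopping times, and a test that hands control to a separate adversarial algorithm. Later proofs rely on data-dependent learning rates or on layered reductions, and they bound the stochastic regret in expectation.

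We show that a much shorter argument suffices. Time is cut into blocks, and each block spends $d$ rounds observing all arms. In both environments the regret is $O(d)$ per block, so it only remains to count blocks. A deterministic minimum length gives $\tilde O(T^{2/3})$ blocks, and one supermartingale gives $O(\log T)$ blocks when the rewards are stochastic. There is no elimination, switching or importance weighting, and the learning rate is deterministic. Table~\ref{tab} compares the bounds.

\section{Related Work}

The BoBW question goes back to \citet{bubeck}, whose test-and-switch scheme \citet{kong} adapted to general graphs. For weakly observable graphs, \citet{ito} and \citet{tsuchiya} analyze follow-the-regularized-leader with hybrid regularizers and adaptive learning rates, and \citet{lee} analyze follow-the-perturbed-leader. \citet{dann} compose two reductions with an adaptive version of Exp3. These four works also treat corrupted rewards, which we do not, and three of them avoid the factor $\log^{1/3}T$ in our adversarial bound.

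The idea closest to ours is due to \citet{auer}. For ordinary bandits, they use negative regret against a bad arm to pay for longer testing phases, and they combine a high-probability stochastic bound with an adversarial bound in expectation. We record that negative regret as a wealth and bet a fraction of it, which removes the tests. Our lower bound adapts their construction to many arms.

The other ingredients also have precedents. Hiding exploration at random positions of a block is a standard reduction to full information \citep{awerbuch,blum}, and Hedge is due to \citet{freund}. Betting as a design principle for online learning comes from \citet{orabona}, and \citet{cutkosky} combines learners by adding their outputs. Lower confidence bounds on the gaps are used to tune BoBW exploration by \citet{seldin}.

\section{Setting}

We use the model of \citet{kong}. The learner knows a directed graph $G=(V,E)$ on $V=\{1,\dots,K\}$, where $K\ge2$ and every arm has an in-neighbor. In round $t$ it plays $I_t$, earns $r_t(I_t)$ from a vector $r_t\in[0,1]^K$, and sees $r_t(i)$ whenever $(I_t,i)\in E$. It is given a dominating set $D$ of size $d$. Thus for each arm $i$ we can fix $\pi(i)\in D$ with $(\pi(i),i)\in E$.

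In the \emph{stochastic} setting, the vectors $r_t$ are i.i.d.\ with mean $\mu$ and a unique best arm $i^*$. We put $\Delta_i=\mu_{i^*}-\mu_i$, $\Delta=\min_{i\ne i^*}\Delta_i$ and
\[
\Reg(T)=\sum_{t=1}^T\Delta_{I_t}.
\]
In the \emph{adversarial} setting, $(r_t)$ is an arbitrary sequence fixed in advance, and
\[
\Reg(T)=\max_{i\in V}\sum_{t=1}^T\bigl(r_t(i)-r_t(I_t)\bigr).
\]
Throughout, $T\ge2$, $\delta\in(0,1)$, $[z]_+=\max\{z,0\}$, and $e_i$ is the point mass at $i$.

\section{Algorithm}

Algorithm~\ref{alg} does not need the horizon. Its parameters are
\[
\lambda=\log_2K,\qquad L_n=\log(3Kn/\delta),\qquad h_n=\sqrt{n/L_n}.
\]

\begin{algorithm}[ht]
\caption{Hedge with a bet on the leader}\label{alg}
\begin{algorithmic}[1]
\STATE Set the scores $S_1(i)=0$ and the wealths $W_1(i)=1$ for all $i\in V$.
\FOR{blocks $n=1,2,\dots$}
\STATE Let $q_n$ be the distribution with $q_n(i)\propto K^{S_n(i)/n}$, and let $a_n$ maximize $S_n$.
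\STATE Compute the gap estimate and the bet
\[
g_n=\frac{[S_n(a_n)-\max_{i\ne a_n}S_n(i)-2n]_+}{nh_n},
\qquad b_n=\frac{g_n}{4\lambda}\min_{i\ne a_n}W_n(i).
\]
\STATE Put $\ell_n=\lceil h_n+b_n\rceil$ and $p_n=(h_nq_n+b_ne_{a_n})/(h_n+b_n)$.
\STATE Let block $n$ be the next $d\ell_n$ rounds. Assign the arms of $D$ to distinct rounds of the block, uniformly at random.
\STATE In each round $t$ of the block, draw $J_t\sim p_n$ independently. Play the assigned arm if there is one, and $J_t$ otherwise.
\STATE For each $i\in V$, let $x_n(i)$ be the reward of $i$ seen in the round assigned to $\pi(i)$, and set
\[
S_{n+1}(i)=S_n(i)+h_nx_n(i),\qquad
W_{n+1}(i)=W_n(i)+b_n\bigl(x_n(a_n)-x_n(i)\bigr).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

In units of $d$ rounds, block $n$ gives time $h_n$ to the Hedge distribution $q_n$ and extra time $b_n$ to the leader $a_n$. The wealth $W_n(i)$ is one plus the estimated gain of all this extra time over arm $i$. A bet is small enough that no wealth can be exhausted.

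\section{Theoretical Guarantees and Discussions}

\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $C$ such that Algorithm~\ref{alg} satisfies the following for every $T\ge2$. In the stochastic setting, with probability at least $1-\delta$,
\[
\Reg(T)\le \frac{Cd\,\bigl(\log K\log T+\log(1/\delta)\bigr)}{\Delta^2}.
\]
In the adversarial setting,
\[
\E[\Reg(T)]\le 13\bigl(d\log(3KT/\delta)\bigr)^{1/3}T^{2/3}.
\]
\end{theorem}

\subsection{Discussions}

This subsection compares Theorem~\ref{thm:main} with the original statement. None of it is used in the proof.

\paragraph{Recovering the original bounds.}
Theorem~5.1 of \citet{kong} states the bounds
\begin{equation}\label{eq:orig}
O\bigl(d^2\log^{3/2}(T/\delta)/\Delta^3\bigr)
\qquad\text{and}\qquad
O\bigl(K^{2/3}d^{1/3}T^{2/3}\sqrt{\log(T/\delta)}\bigr)
\end{equation}
for the same two quantities. Our adversarial bound implies the second with an absolute constant. Our stochastic bound implies the first with an absolute constant whenever $\log K\le(d/\Delta)\sqrt{\log(T/\delta)}$, and so on every graph once $T$ is large. For the remaining $T$ it implies the first with a constant of order $\log K$. The next proposition shows that some such dependence on $K$ must be understood in \eqref{eq:orig}, whatever the algorithm.

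\begin{proposition}\label{prop:lower}
Let $T\to\infty$ and $K=\lceil T^{1/10}\rceil$. There are a graph with $d=1$ and a stochastic instance with $\Delta=1/4$ with the following property. Any algorithm whose regret on this instance is at most $R=o(\log K\log T)$ with probability at least $3/4$ has, for large $T$, expected regret at least $T^{3/4}$ on some fixed reward sequence.
\end{proposition}

For these parameters and $\delta=1/T$, absolute constants in \eqref{eq:orig} would give $O(\log^{3/2}T)$ and $O(T^{11/15}\sqrt{\log T})$, which the proposition excludes.

\begin{proof}
Arm $1$ pays $0$ and reveals every arm, and the other arms reveal nothing. Arm $2$ pays $1/2$, and arms $3,\dots,K$ are independent Bernoulli$(1/4)$. The horizon contains $w=\Theta(\log T)$ disjoint windows $(s,20s]$ with integers $s\ge T^{3/4}$. Put $m=\lceil12R/w\rceil=o(\log K)$. Regret at most $R$ allows at most $4R$ plays of arms other than $2$, and then at least two thirds of the windows contain at most $m$ such plays. Hence for some window $(s,20s]$, the event $A$ that it contains at most $m$ such plays has probability at least $1/2$.

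Now choose $j\in\{3,\dots,K\}$ uniformly, make arm $j$ Bernoulli$(3/4)$ in this window, and set all later rewards to zero. The event $A$ is determined by the learner's randomness, the earlier rewards, and the first $m$ vectors observed in the window, which we may draw in advance. The likelihood ratio of these vectors is an average of $K-2$ independent variables with mean $1$ and second moment $(7/3)^m$. By Cauchy--Schwarz, $A$ now has probability at least $1/2-\sqrt{(7/3)^m/(K-2)}=1/2-o(1)$. Arm $j$ has the largest mean in the window, so the expected regret against it is at least $(1/2-o(1))(19s-m)/4-s\ge s$. Averaging yields a fixed sequence with this regret.
\end{proof}

\paragraph{The adversarial guarantee.}
The original theorem attaches ``probability at least $1-\delta$'' to its bound on the expected regret. Our bound on the expectation needs no such qualifier. A high-probability bound on the realized regret is impossible here. Already for two-armed bandits, expected stochastic regret $O(\log^{3/2}T)$ forces adversarial regret $\Omega(T^{3/4})$ with probability $\Omega(T^{-1/2})$ \citep[Theorem~2]{auer}, and this exceeds $\delta=1/T$.

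\paragraph{The change of algorithm.}
We prove the guarantee for Algorithm~\ref{alg}, not for the algorithm of \citet{kong}. The latter, as printed in the arXiv version, needs a repair in any case. Once a single active arm remains, at time $\sigma$ say, its confidence radii at times $t>\sigma$ are at least $\sqrt5\,d\log(t/\delta)/(\gamma_t\sigma)$. They diverge, because $\gamma_t\propto t^{-1/3}$. Its reward estimates are nonnegative with mean at most $1$. By Markov's inequality, its switching test therefore eventually fires under stochastic rewards too, contrary to their Lemma~6.3.

\section{Proof of Theorem~\ref{thm:main}}

We begin with four observations that serve both settings. Let $N\le T$ be the number of blocks that start by round $T$, and let $\cF_n$ be the history before block $n$. This history determines $S_n$, $W_n$, $p_n$, $\ell_n$ and the event $\{n\le N\}$.

First, $L_n>1$, so $h_n$ is increasing and $h_1<1$. Also $h_m\ge(m/n)h_n$ for $m\le n$. Hence $B_n=\sum_{m<n}h_m$ satisfies
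\begin{equation}\label{eq:B}
B_n\le nh_n\quad(n\ge1),\qquad B_n\ge nh_n/4\quad(n\ge2).
\end{equation}

Second, $0\le S_n(i)\le B_n$ gives $g_n\le1$. By induction, $W_{n+1}(i)\ge\frac34W_n(i)>0$ for all $i$ and $n$.

Third, the round assigned to $\pi(i)$ is uniform in its block. In the adversarial setting, $\E[x_n\mid\cF_n]$ is therefore the average of $r_t$ over block $n$. In the stochastic setting, $x_1(i),x_2(i),\dots$ are i.i.d.\ for each $i$, and $\E[x_n\mid\cF_n]=\mu$.

Fourth, since $0\le\ell_n-h_n-b_n<1$, every $v\in[-1,1]^K$ satisfies
\begin{equation}\label{eq:split}
\ell_n\ip{p_n}{v}\le1+h_n\ip{q_n}{v}+b_nv(a_n).
\end{equation}

\subsection{Regret Analysis in the Stochastic Setting}

Let $\cE_n\in\cF_n$ be the event that $|S_m(i)-B_m\mu_i|\le m$ for all $i$ and all $m\le n$, and let $\cE=\bigcap_n\cE_n$. Since $\sum_{m<n}h_m^2\le n^2/L_n$, Hoeffding's inequality gives
\begin{equation}\label{eq:good}
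\PP(\cE^c)\le\sum_{n\ge1}2Ke^{-2L_n}\le\delta/3.
\end{equation}
On this event, Hedge has constant cost per block and every bet is placed on $i^*$.

\begin{lemma}\label{lem:good}
On $\cE_n$ the following hold.
\begin{enumerate}
\item[(a)] $h_n\sum_iq_n(i)\Delta_i\le12$.
\item[(b)] $g_n\le\Delta$, and $g_n=0$ unless $a_n=i^*$.
\item[(c)] If $h_n\ge32/\Delta$, then $g_n\ge\Delta/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $n=1$ follows from $h_1<1$ and $g_1=0$, so let $n\ge2$. For every $i$,
\begin{equation}\label{eq:diff}
|S_n(i^*)-S_n(i)-B_n\Delta_i|\le2n.
\end{equation}
The definition of $q_n$ gives $S_n(i^*)-S_n(i)\le n\log_K(1/q_n(i))$. Average this over $i\sim q_n$. Entropy in base $K$ is at most $1$, so $B_n\sum_iq_n(i)\Delta_i\le3n$, and (a) follows from \eqref{eq:B}.

By \eqref{eq:diff}, no score exceeds $S_n(i^*)$ by more than $2n$, and $S_n(i^*)-\max_{i\ne i^*}S_n(i)$ lies within $2n$ of $B_n\Delta$. Together with \eqref{eq:B}, this proves (b). If $h_n\ge32/\Delta$, then $B_n\Delta\ge8n$, so $a_n=i^*$ and $g_n\ge\Delta/4-4/h_n\ge\Delta/8$.
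\end{proof}

Next we show that the wealth grows so fast that few blocks are needed. Put
\[
n_0=\Bigl\lceil\frac{1024L_T}{\Delta^2}\Bigr\rceil,\qquad
n_1=n_0+\Bigl\lceil\frac{256}{\Delta^2}\log\frac{3KT^{2\lambda}}{\delta}\Bigr\rceil.
\]

\begin{lemma}\label{lem:count}
$\PP(\cE\cap\{N>n_1\})\le\delta/3$.
\end{lemma}

\begin{proof}
Since $N\le T$, we may assume $n_1<T$. Define
\[
M_n=\min_{i\ne i^*}W_n(i),\qquad \Psi_n=\sum_{i\ne i^*}W_n(i)^{-\lambda}.
\]
Fix $n$ and work on $\cE_n$. For $i\ne i^*$ let $\rho_i=M_n/W_n(i)\le1$. By Lemma~\ref{lem:good}(b),
\[
W_{n+1}(i)=W_n(i)(1+u_i/\lambda),\qquad
u_i=\tfrac14g_n\rho_i\bigl(x_n(i^*)-x_n(i)\bigr).
\]
As $\lambda\ge1$, Bernoulli's inequality gives $(1+u/\lambda)^{-\lambda}\le(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/4$. Using $g_n\rho_i\le\Delta$, we get
\[
\E\bigl[(1+u_i/\lambda)^{-\lambda}\mid\cF_n\bigr]
\le1-\frac{g_n\rho_i\Delta}{4}+\frac{g_n^2\rho_i^2}{8}
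\le1-\frac{g_n\rho_i\Delta}{8}.
\]
The arms with $\rho_i<1/2$ contribute at most $K(2M_n)^{-\lambda}=M_n^{-\lambda}$ to $\Psi_n$, which is what an arm with $\rho_i=1$ contributes alone. The arms with $\rho_i\ge1/2$ thus carry at least half of $\Psi_n$, and
\[
\E[\Psi_{n+1}\mid\cF_n]\le(1-g_n\Delta/32)\,\Psi_n\qquad\text{on }\cE_n.
\]

For $n_0\le n\le n_1$ we have $h_n\ge\sqrt{n_0/L_T}\ge32/\Delta$, so $g_n\ge\Delta/8$ on $\cE_n$. The events $\cE_n$ decrease and $\Psi_1<K$, so iterating gives
\[
\E[\Psi_{n_1}\mathbf 1_{\cE_{n_1}}]\le K(1-\Delta^2/256)^{n_1-n_0}\le\frac\delta3\,T^{-2\lambda}.
\]
By Markov's inequality, $\PP(\cE\cap\{M_{n_1}<T^2\})\le\delta/3$. On the rest of $\cE$ we have $b_{n_1}\ge\Delta T^2/(32\lambda)\ge T$, because $T>n_1\ge32\lambda/\Delta$. Block $n_1$ then has at least $T$ rounds, so $N\le n_1$.
\end{proof}

It remains to add up the regret. For $t$ in block $n$, let $c_t=\sum_ip_n(i)\Delta_i$ be the conditional mean of $\Delta_{J_t}$. On $\cE$, inequality \eqref{eq:split} with $v(i)=\Delta_i$ and Lemma~\ref{lem:good}(a,b) give $\sum_{t\le T}c_t\le13dN$. Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\sum_{s\le t}(\Delta_{J_s}-2c_s)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/3$,
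\[
\sum_{t\le T}\Delta_{J_t}\le2\sum_{t\le T}c_t+\log(3/\delta).
\]
Finally, $I_t\ne J_t$ in at most $dN$ of the first $T$ rounds. With \eqref{eq:good} and Lemma~\ref{lem:count}, we conclude that with probability at least $1-\delta$,
\[
\Reg(T)\le27dn_1+\log(3/\delta)
=O\Bigl(\frac{d(\log K\log T+\log(1/\delta))}{\Delta^2}\Bigr).
\]

\subsection{Regret Analysis in the Adversarial Setting}

Set $r_t=0$ for $t>T$ and let block $N$ run to its end. This does not change the regret. Let $i$ be a best arm for the fixed reward sequence, and put $v_n(j)=x_n(i)-x_n(j)$. Given $\cF_n$, the sum of $r_t(i)-r_t(J_t)$ over block $n$ has the same mean as $d\ell_n\ip{p_n}{v_n}$. The assigned rounds add at most $d$ per block. Since $\{n\le N\}\in\cF_n$ and $N\le T$, inequality \eqref{eq:split} gives
\[
\E[\Reg(T)]\le d\,\E\Bigl[2N+\sum_{n\le N}h_n\ip{q_n}{v_n}+\sum_{n\le N}b_nv_n(a_n)\Bigr].
\]
The first sum is the regret of Hedge, which is at most $9N/8$ by Lemma~\ref{lem:hedge} below. The second telescopes to $1-W_{N+1}(i)<1$. Hence $\E[\Reg(T)]\le5d\,\E[N]$.

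If $T<d$, the theorem follows from $\Reg(T)\le T\le d^{1/3}T^{2/3}$, so let $T\ge d$. The first $N-1$ blocks end before round $T$. For $N\ge2$, \eqref{eq:B} therefore gives $T\ge dB_N\ge dN^{3/2}/(4\sqrt{L_T})$. Thus $N\le(4T\sqrt{L_T}/d)^{2/3}$, and this also holds for $N=1$. It follows that
\[
\E[\Reg(T)]\le5\cdot4^{2/3}(dL_T)^{1/3}T^{2/3}\le13(dL_T)^{1/3}T^{2/3},
\]
which completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Technical Lemma}

The following is the usual bound for Hedge with a decreasing learning rate \citep[cf.][Chapter~2]{cesa}. We include its standard proof.

\begin{lemma}\label{lem:hedge}
For every $N\ge1$, every sequence $x_1,\dots,x_N\in[0,1]^K$ and every arm $i$,
\[
\sum_{n\le N}h_n\bigl(x_n(i)-\ip{q_n}{x_n}\bigr)\le9N/8.
\]
\end{lemma}

\begin{proof}
Let $\eta_n=(\log K)/n$ and $F_n(S)=\eta_n^{-1}\log\bigl(\frac1K\sum_je^{\eta_nS(j)}\bigr)$. The power mean inequality gives $F_{n+1}\le F_n$. Hoeffding's lemma states that $\log\E e^{sX}\le s\E X+s^2/8$ for $X\in[0,1]$. Apply it with $s=\eta_nh_n$ and $X=x_n(j)$, $j\sim q_n$. Since $\eta_nh_n^2\le1$,
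\[
F_n(S_{n+1})-F_n(S_n)\le h_n\ip{q_n}{x_n}+1/8.
\]
Sum over $n\le N$, and use $F_1(S_1)=0$ and $F_N(S_{N+1})\ge S_{N+1}(i)-N$.
\end{proof}

\section{Conclusion}

The BoBW guarantee for general feedback graphs follows from the regret bound of Hedge and two facts about a wealth process: it is always positive, and it grows exponentially when one arm has a fixed advantage. The resulting rates improve on those of \citet{kong}, apart from a dependence on $K$ that no algorithm can avoid. We leave open whether an equally short argument covers corrupted rewards, or gives the $\sqrt T$ rate on strongly observable graphs.

\end{document}
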